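# Estimating Conditional Average Treatment Effects by Least Squares: Model Selection Gains Half a Derivative and Model Averaging Gains One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate an average of two-arm least squares estimators of the conditional average treatment effect can be. For nested trigonometric models with heteroskedastic errors and a smooth propensity score, we find three exact rates. A prespecified model inherits the smoothness of the baseline response, the best selected model gains half a derivative, and the best average gains one. Feasible rules attain these rates. Thus, unlike in nested regression, averaging beats oracle selection by a power of the sample size. Under a leverage condition, no nonrandom combination of linear models gains more than one derivative.

**Keywords:** Heteroscedasticity; Model averaging; Model selection; Rate of convergence; Treatment effects

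## 1. Introduction

A common way to estimate the conditional average treatment effect (CATE) is to fit one linear model in each treatment arm and subtract. This estimator is known as the T-learner. Rolling and Yang (2014) selected among CATE estimators by matching. Shi, Zhang and Zhong (2023) averaged least squares T-learners with matched jackknife weights and showed that the loss is asymptotically that of the best average. Lan and Syrgkanis (2024) obtained oracle inequalities for doubly robust ensembles. These results leave open how good the best average is, and whether it is much better than the best single model.

Two literatures suggest a pessimistic answer. For nested regressions with ordered signals, Peng and Yang (2022) and Xu and Zhang (2022, Theorem 1) showed that averaging improves on oracle selection by at most a constant factor. G. Cui and Yang (2026) studied how the signal determines that factor, and B. Cui and Yang (2026) obtained gains in order from non-nested models. For T-learners, Künzel et al. (2019) and Curth and van der Schaar (2021) gave rates governed by the smoothness of the two response functions. This motivated methods that estimate the propensity score (Kennedy, 2023; Kennedy et al., 2024; Liu and Neykov, 2026). Implicit robustness of least squares is known for scalar average effects (Kline, 2011; Newey and Robins, 2018).

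In this paper, we determine the exact rates of a prespecified model, the best selected model and the best average, for the standard nested trigonometric list. The confounding bias of each candidate is concentrated near its own cutoff frequency. Candidates with different cutoffs therefore have almost orthogonal biases, and averaging reduces bias as it ordinarily reduces variance. We also show that other lists of linear models cannot raise the gain further when the weights are nonrandom. To our knowledge, both the polynomial gain from nested averaging and this limit are new.

Section 2 gives the framework, the weights and the theorems. Section 3 contains two examples. All proofs are in the supplementary material.

## 2. Methodology

### 2.1. Model Framework

We observe independent copies $(u_i,T_i,Y_i)$, $i\le n$, with $u_i\in[0,1]^p$, $p$ fixed, $T_i\in\{t,c\}$ and
$$Y_i=f_{T_i}(u_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid u_i,T_i)=0 .$$
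Under unconfoundedness the CATE is $\Delta=f_t-f_c$. Let $g$ be the density of $u_i$ and $\ell(u)$ the log odds of treatment given $u_i=u$.

For $\nu\in\mathbb Z^p$ put $|\nu|=\max_j|\nu_j|$ and $\chi_\nu(u)=\exp(2\pi\mathrm i\,\nu\cdot u)$. Let $V_k$ be the space of real trigonometric polynomials with frequencies $|\nu|\le k$. Its dimension is $d_k=(2k+1)^p$. Fix $C_0\ge3$ and write $f\in\Lambda^s$ if
$$\|f\|_\infty\le C_0,\qquad \inf_{q\in V_k}\|f-q\|_\infty\le C_0(k+1)^{-s}\quad\text{for all }k\ge0 .$$
For noninteger $s$ this is, up to the radius, a periodic Hölder ball. Given $\alpha,\beta,\gamma>0$, let $\mathcal P$ be the set of laws satisfying:

- **(C1)** $1/C_0\le g\le C_0$.
- **(C2)** $\ell\in\Lambda^\alpha$, $f_c\in\Lambda^\beta$ and $\Delta\in\Lambda^\gamma$.
- **(C3)** $E(\varepsilon_i^4\mid u_i,T_i)\le C_0$.

Neither the density nor the error variances need to be smooth.

The $k$-th candidate $\hat\Delta^k$ is the least squares fit on $V_k$ in the treated arm minus that in the control arm, for $0\le k\le K=\lfloor(n/\log^2n)^{1/p}\rfloor$. A fit with a singular Gram matrix is set to zero. For $w$ in the unit simplex $Q_n$, define
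$$\hat\Delta(w)=\sum_{k=0}^Kw_k\hat\Delta^k,\qquad L(w)=\int\{\hat\Delta(w)-\Delta\}^2g\,du .$$
Write $L_k$ for the loss of $\hat\Delta^k$. These are the estimators of Shi et al. (2023) with series terms as regressors, and $L$ is the out-of-sample loss of their simulations. Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure.

### 2.2. Weights Choice Criterion

Let $w^m$ put weight $1/m$ on each of the models $m,\dots,2m-1$. These are the classical de la Vallée Poussin weights. We choose $m$ by the method of Lepski (1991). Let $\mathcal M$ be the set of powers of two not exceeding $K/2$. For a constant $\tau$, set
$$\hat m=\min\Big\{m\in\mathcal M:\ \|\hat\Delta(w^m)-\hat\Delta(w^{m'})\|^2\le\tau\,\frac{m'^p}{n}\ \text{ for all }m'\in\mathcal M,\ m'>m\Big\}.$$
The averaging rule is $\hat w=w^{\hat m}$. The selection rule is $\hat k=\arg\min_k\|\hat\Delta^k-\hat\Delta(\hat w)\|$. Neither rule uses $\alpha,\beta,\gamma$ or an estimated propensity score.

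### 2.3. Asymptotic Properties

For $\theta\in\{0,\tfrac12,1\}$ define
$$s_\theta=\min\{\gamma,\ \beta+\alpha,\ \beta+\theta\},\qquad r_n(\theta)=n^{-2s_\theta/(2s_\theta+p)} .$$

**Theorem 1 (Attainable rates).** *Let $\alpha\notin\{1/2,1\}$ and $\tau\ge\tau_0$, where $\tau_0$ depends only on $C_0$ and $p$. There is a constant $C$ such that, with probability tending to one uniformly over $\mathcal P$,*

*(a) $L_m\le Cr_n(0)$ for $m=\lceil n^{1/(2s_0+p)}\rceil$;*

*(b) $L_{\hat k}\le Cr_n(1/2)$;*

*(c) $L(\hat w)\le Cr_n(1)$.*

If $\gamma\le\beta+\min(\alpha,1)$, part (c) gives $n^{-2\gamma/(2\gamma+p)}$. This rate cannot be improved even when $f_c$ is known (Stone, 1982). An averaged T-learner can therefore be minimax when the effect is smoother than both response functions.

**Theorem 2 (Sharpness of the rates).** *Let $\alpha,\beta,\gamma>0$. There is $c>0$ such that each statement below holds with probability tending to one along some sequence of laws in $\mathcal P$ with $N(0,1)$ errors:*

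*(a) $L_{k_n}\ge cr_n(0)$, for any given nonrandom sequence $k_n\le K$;*

*(b) $\min_{k\le K}L_k\ge cr_n(1/2)$;*

*(c) $\inf_{w\in Q_n}L(w)\ge cr_n(1)$.*

Parts (b) and (c) concern realized losses. They therefore bound every data-driven rule on this list, including the matched jackknife weights of Shi et al. (2023). We do not claim that those weights attain the bound. Since $\mathcal P$ shrinks as $\alpha$ grows, the exponents are also exact at $\alpha=1/2$ and $\alpha=1$, although logarithmic factors there are left open.

Averaging has a better rate than oracle selection exactly when $\alpha>1/2$ and $\gamma>\beta+1/2$. The gap already appears under a single law.

**Corollary 1 (Polynomial gain from averaging).** *For each $\beta>0$ there is one law, not depending on $n$, with $f_c\in\Lambda^\beta$, $\Delta=0$ and an analytic propensity score, under which, for $\tau\ge\tau_0$ and with probability tending to one,*
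$$\frac{\min_{k\le K}L_k}{L(\hat w)}\ \ge\ c\,n^{p/\{(2\beta+1+p)(2\beta+2+p)\}} .$$

Next, we allow arbitrary regressors. For each $n$, let $U_1,\dots,U_J$ be nonrandom, nonzero, finite-dimensional spaces of bounded functions. Let $b_j$ be a Lebesgue-orthonormal basis of $U_j$, and define the leverage $\kappa=\max_j\sup_u\|b_j(u)\|_2^2$. With $\hat f_a^{\,j}$ the least squares fit on $U_j$ in arm $a$, consider
$$\tilde\Delta=\sum_jw_j^t\hat f_t^{\,j}-\sum_jw_j^c\hat f_c^{\,j}.$$
The weights are nonrandom real numbers with $\sum_j|w_j^a|\le C_0$. They may be negative and may differ between arms.

**Theorem 3 (At most one derivative).** *Let $\theta=\min(\alpha,1)$ and $s=\beta+\theta$. Suppose that $\kappa\{n^{2\theta/(2s+p)}+\log(nJ)\}=o(n)$. Then, for some $c>0$,*
$$\liminf_{n\to\infty}\ \sup_P\ P\Big\{\int(\tilde\Delta-\Delta)^2g\,du\ge c\,n^{-2s/(2s+p)}\Big\}\ge c,$$
*where $P$ ranges over the laws in $\mathcal P$ with constant $\Delta$ and $N(0,1)$ errors.*

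With $m=n^{1/(2s+p)}$, the condition allows leverage $o(m^{p+2\beta})$, while the rate is attained with leverage of order $m^p$. The theorem says that propensity smoothness beyond one derivative cannot help these estimators, even when the effect is constant. It does not cover data-driven weights on arbitrary lists.

The gap between selection and averaging depends on the list. For piecewise polynomials on cells of side $1/m$, projection commutes with multiplication by cellwise constants. Identity (2) below then gives the same bias order from a single model. Averaging achieves this order with global regressors.

## 3. Numerical Illustrations

The quantities in this section are calculated exactly, not simulated.

**Example 1.** Let $\phi_j(u)=\cos(2\pi ju_1)$, $\rho=1/4$ and $\omega=(1-\rho^2)/(1-2\rho\phi_1+\rho^2)$. Take $g=(1+\omega)/2$, $\ell=\log\omega$ and $f_t=f_c=\sum_{j\ge1}a_j\phi_j$. By (5) below, the population bias of model $k$ is
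$$\Big(\sum_{j\ge1}\rho^ja_{k+j}\Big)\phi_k .$$
These biases are orthogonal in $L^2(du)$. The squared bias norm of $\hat\Delta(w^m)$ is thus exactly $1/m$ times the mean squared bias norm of its components. Corollary 1 uses $|a_j|\propto j^{-\beta-1/2}$.

**Example 2.** Let $\alpha>1$ and $\gamma\ge\beta+1$. The exact rates are:

| $(p,\beta)$ | Prespecified model | Best selected model | Best average |
|---|---|---|---|
| $(1,\ 1/2)$ | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-3/4}$ |
| $(4,\ 1/2)$ | $n^{-1/5}$ | $n^{-1/3}$ | $n^{-3/7}$ |
| $(4,\ 1)$ | $n^{-1/3}$ | $n^{-3/7}$ | $n^{-1/2}$ |

## Supplementary Material

### S1. Notation

Constants $c,C>0$ may change between lines and do not depend on $n$ or on the law in $\mathcal P$. "The design" means $(u_i,T_i)_{i\le n}$. For $a\in\{t,c\}$ let
$$\mu_a(du)=P(u_i\in du,\ T_i=a),\qquad \hat\mu_a=n^{-1}\sum_{i:T_i=a}\delta_{u_i}.$$
Then $\mu_t=e^\ell\mu_c$, and both measures have densities bounded above and below by positive constants depending only on $C_0$. Also $L(w)\asymp\|\hat\Delta(w)-\Delta\|^2$.

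Let $P_k^a$ and $\hat P_k^a$ be the projections on $V_k$ in $L^2(\mu_a)$ and $L^2(\hat\mu_a)$. We have $\hat\Delta^k-\Delta=B_k+D_k+Z_k$, where
$$B_k=P_k^tf_t-P_k^cf_c-\Delta,\qquad D_k=(\hat P_k^t-P_k^t)f_t-(\hat P_k^c-P_k^c)f_c,\qquad Z_k=\hat P_k^t\varepsilon-\hat P_k^c\varepsilon .$$

### S2. The bias

The first lemma uses the band structure of multiplication by a polynomial, a classical device in the summability theory of orthogonal expansions (see Nevai, 1986).

**Lemma 1.** *Let $\mu$ be any finite measure, $P_k$ the projection on $V_k$ in $L^2(\mu)$, $\ell\in\Lambda^\alpha$ and $H_kf=P_k\{\ell\,(f-P_kf)\}$. For $\alpha\notin\{1/2,1\}$ and $m\ge1$,*
$$\Big\|\frac1m\sum_{k=m}^{2m-1}H_kf\Big\|_\mu\le\frac{C\|f-P_mf\|_\mu}{m^{\min(\alpha,1)}},\qquad \frac1m\sum_{k=m}^{2m-1}\|H_kf\|_\mu\le\frac{C\|f-P_mf\|_\mu}{m^{\min(\alpha,1/2)}} .$$

*Proof.* First replace $\ell$ by $h\in V_d$ with $1\le d\le m$. Since $hV_j\subset V_{j+d}$, we have $(I-P_{j+d})hP_j=0$. Taking adjoints gives $P_jh(I-P_{j+d})=0$. Using this with $j=k$ and $j=k-d$,
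$$P_kh(I-P_k)=(P_k-P_{k-d})\,h\,(P_{k+d}-P_k).\tag{1}$$
The increments $P_j-P_{j-1}$ are mutually orthogonal, and each lies in at most $d$ windows of length $d$. Summing over $m\le k<2m$, for every $q$,
$$\sum_k\|(P_{k+d}-P_k)f\|_\mu^2\le d\,\|f-P_mf\|_\mu^2,\qquad \sum_k\|(P_k-P_{k-d})q\|_\mu^2\le d\,\|q\|_\mu^2 .$$
Pair (1) with $q$ and apply Cauchy–Schwarz in $k$. This bounds the first expression in the lemma by $\|h\|_\infty(d/m)\|f-P_mf\|_\mu$. The first of the two sums alone bounds the second expression by $\|h\|_\infty(d/m)^{1/2}\|f-P_mf\|_\mu$.

Taking differences of successive approximants, write $\ell=\sum_{j:2^j\le m}h_j+h_*$, with $h_j\in V_{2^j}$, $\|h_j\|_\infty\le C2^{-j\alpha}$ and $\|h_*\|_\infty\le Cm^{-\alpha}$. The remainder $h_*$ contributes at most $Cm^{-\alpha}\|f-P_mf\|_\mu$ to either expression. Finally, for $\theta\in\{1/2,1\}$,
$$\sum_{2^j\le m}2^{-j\alpha}(2^j/m)^\theta\le Cm^{-\min(\alpha,\theta)} .\qquad\square$$

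For $x\in[0,1]$, let $P_{k,x}$ be the projection on $V_k$ in $L^2(e^{x\ell}\mu_c)$. Differentiate the normal equations $\int q\,(f-P_{k,x}f)e^{x\ell}d\mu_c=0$, $q\in V_k$. This gives $\partial_xP_{k,x}f=P_{k,x}\{\ell\,(f-P_{k,x}f)\}$, so
$$B_k=(P_k^t\Delta-\Delta)+\int_0^1P_{k,x}\{\ell\,(f_c-P_{k,x}f_c)\}\,dx .\tag{2}$$
The integral vanishes when $\ell$ is constant, so the gap between selection and averaging is due to confounding.

All the norms involved are uniformly equivalent to $\|\cdot\|$. By (C2), and by Lemma 1 applied for each $x$,
$$\|B_m\|\le Cm^{-s_0},\qquad \frac1m\sum_{k=m}^{2m-1}\|B_k\|\le Cm^{-s_{1/2}},\qquad \Big\|\frac1m\sum_{k=m}^{2m-1}B_k\Big\|\le Cm^{-s_1}.\tag{3}$$

### S3. The sampling error

Let $b$ be a Lebesgue-orthonormal basis of a space with leverage at most $\kappa$, and hence dimension at most $\kappa$. Put $G=\int bb'd\mu_a$ and $\hat G=\int bb'd\hat\mu_a$.

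The matrix Bernstein inequality (Tropp, 2012) concerns independent centered symmetric $d\times d$ matrices with $\|X_i\|_{\rm op}\le R$ and $\|\sum EX_i^2\|_{\rm op}\le v$. It states that $P(\|\sum X_i\|_{\rm op}\ge x)\le2d\exp\{-x^2/(2v+2Rx/3)\}$. Here $R,v\le C\kappa/n$, so
$$P(\|\hat G-G\|_{\rm op}\ge x)\le2\kappa\exp(-cnx^2/\kappa),\qquad0<x\le1 .\tag{4}$$
For $V_k$ we may take $\kappa=d_k$.

**Lemma 2.** *Let $\eta=\min(\beta,\gamma,p/2)$. With probability tending to one uniformly over $\mathcal P$, the design satisfies:*

*(i) On $V_K$, the norms of $L^2(\hat\mu_t)$ and $L^2(\hat\mu_c)$ are equivalent to $\|\cdot\|$, with constants depending only on $C_0$.*

*(ii) For all $j\le K$, $\max_{k\le j}\|D_k\|\le C(\log n)(j+1)^{-\eta}(d_j/n)^{1/2}$.*

*Given such a design and $j\le K$, with conditional probability at least $1-C/d_j$:*

*(iii) $\max_{k\le j}\|Z_k\|^2\le C_1d_j/n$, where $C_1$ depends only on $C_0$.*

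*Proof.* By (4) and a union bound, with probability tending to one, $\|\hat G_k-G_k\|_{\rm op}\le C(d_k\log n/n)^{1/2}=o(1)$ for all $k\le K$ and both arms. This gives (i).

For (ii), take a block $j\le k+1<2j$, with $j$ a power of two. Subtracting an element of $V_{j-1}$ from $f_a$ leaves a function $\tilde f$ with $\|\tilde f\|_\infty\le Cj^{-s_0}$, and does not change $(\hat P_k^a-P_k^a)f_a$. That function has coefficient vector
$$\hat G_k^{-1}\Big\{\int b_k\tilde f\,d(\hat\mu_a-\mu_a)-(\hat G_k-G_k)\vartheta_k\Big\},$$
where $\vartheta_k$ is the coefficient vector of $P_k^a\tilde f$, so that $\|\vartheta_k\|_2\le Cj^{-s_0}$.

The integral is a subvector of the one for the largest $k$ in the block, whose second moment is at most $Cj^{p-2s_0}/n$. By Markov's inequality its norm is at most $C(\log n)j^{p/2-s_0}n^{-1/2}$, except with probability $\log^{-2}n$. There are $O(\log n)$ blocks. Hence $\|D_k\|\le C(\log n)(k+1)^{p/2-s_0}n^{-1/2}$ for all $k$, which implies (ii).

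For (iii), nesting and (i) give $\|\hat P_k^a\varepsilon\|^2\le C\|\hat P_j^a\varepsilon\|^2_{\hat\mu_a}=C\varepsilon'H\varepsilon/n$, where $H$ is an orthogonal projection matrix of rank $d_j$. By (C3), $\varepsilon'H\varepsilon$ has conditional mean at most $C_0^{1/2}d_j$ and variance at most $2C_0d_j$. Apply Chebyshev's inequality. $\square$

### S4. Proof of Theorem 1

Part (a) follows from the first bound in (3) and Lemma 2.

For (c), let $m_*$ be the smallest power of two for which the last bound in (3) is at most $(m^p/n)^{1/2}$. Then $m_*\asymp n^{1/(2s_1+p)}$, and $m_*\in\mathcal M$ for large $n$. Apply Lemma 2 with $j=2m$ for every $m\ge m_*$ in $\mathcal M$. The exceptional probabilities in (iii) sum to $O(m_*^{-p})$. So, with probability tending to one,
$$\|\hat\Delta(w^m)-\Delta\|^2\le C_2m^p/n\qquad\text{for all }m\in\mathcal M,\ m\ge m_*,$$
where $C_2$ depends only on $C_0$ and $p$.

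If $\tau\ge\tau_0=4C_2$, the triangle inequality gives $\hat m\le m_*$. By the definition of $\hat m$,
$$\|\hat\Delta(\hat w)-\Delta\|\le(\tau^{1/2}+C_2^{1/2})(m_*^p/n)^{1/2},$$
which proves (c).

For (b), take $m=\lceil n^{1/(2s_{1/2}+p)}\rceil$. By (3), some nonrandom $k\in[m,2m)$ has $\|B_k\|\le Cm^{-s_{1/2}}$. Lemma 2 gives $\|\hat\Delta^k-\Delta\|^2\le Cr_n(1/2)$. The definition of $\hat k$ gives
$$\|\hat\Delta^{\hat k}-\Delta\|\le\|\hat\Delta^k-\Delta\|+2\|\hat\Delta(\hat w)-\Delta\| .$$
Now use (c) and $r_n(1)\le r_n(1/2)$. $\square$

### S5. Proofs of Theorem 2 and Corollary 1

**Designs.** From now on the errors are $N(0,1)$ and independent of the design. Given $\omega>0$ with $\int\omega=1$, take $g=(1+\omega)/2$ and $\ell=\log\omega$. Then $\mu_c=du/2$ and $\mu_t=\omega\,du/2$.

Let $\rho_0=\min(1/4,2^{-\alpha})$, $N\ge1$ and $0\le\rho\le\rho_0N^{-\alpha}$. We use the Poisson kernel
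$$\omega_{N,\rho}(u)=\sum_{j\in\mathbb Z}\rho^{|j|}e^{2\pi\mathrm ijNu_1},\qquad\log\omega_{N,\rho}=\log(1-\rho^2)+2\sum_{j\ge1}\frac{\rho^j}{j}\phi_{jN}.$$
In S6 we also use $1+\rho\cos(2\pi\lambda\cdot u)$ and $1+\rho\sin(2\pi\lambda\cdot u)$ with $|\lambda|=N$.

All these functions lie in $[3/5,5/3]$. For each, truncate the power series of $\log\omega$ before the term $j=\lfloor k/N\rfloor+1$. The result is in $V_k$, with error at most
$$3\rho^j\le3\cdot2^{-\alpha j}N^{-\alpha}\le3(jN)^{-\alpha}\le3(k+1)^{-\alpha}.$$
Thus (C1) holds and $\ell\in\Lambda^\alpha$.

**Exact biases.** Under $\omega_{1,\rho}$, the functions $e^{2\pi\mathrm i(k+j)u_1}$ and $\rho^je^{2\pi\mathrm iku_1}$ have the same $\omega$-weighted inner product with every $\chi_\nu$, $|\nu|\le k$. Hence $P_k^t\phi_{k+j}=\rho^j\phi_k$ for $j\ge1$, whereas $P_k^c\phi_{k+j}=0$. For $f_t=f_c=\sum_ja_j\phi_j$ this gives
$$B_k=F_k\phi_k,\qquad F_k=\sum_{j\ge1}\rho^ja_{k+j}.\tag{5}$$
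If $|a_j|$ is nonincreasing, then $\rho\le1/4$ implies
$$\tfrac23\rho|a_{k+1}|\le|F_k|\le\tfrac43\rho|a_{k+1}|.\tag{6}$$
The same inner product check shows that, under $\omega_{m,\rho}$, $P_k^t\phi_m=\rho$ for all $k<m$.

Rudin (1959) constructed signs $\sigma_j=\pm1$ with $\sup_x|\sum_{j=1}^N\sigma_je^{\mathrm ijx}|\le5\sqrt N$ for all $N$. Summation by parts gives
$$\Big\|\sum_{k<j\le N}\sigma_jj^{-\beta-1/2}\phi_j\Big\|_\infty\le C(k+1)^{-\beta}\qquad\text{for all }N>k .$$
So, for small $c_*>0$, the function $f_*=c_*\sum_{j\ge1}\sigma_jj^{-\beta-1/2}\phi_j$ and its partial sums $f_{*,m}$ belong to $\Lambda^\beta$.

**Noise.** Given a design satisfying Lemma 2, the coefficient vector of $\hat P_k^a\varepsilon$ is centered Gaussian with covariance $\hat G_k^{-1}/n$. This covariance lies between $cI/n$ and $CI/n$, and the two arms are independent. Gaussian and chi-square tail bounds with a union bound give two facts.

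- **(N1)** For nonrandom $q_k$ with $\|q_k\|=1$, $\max_{k\le K}|\langle q_k,Z_k\rangle|=O_p\{(\log n/n)^{1/2}\}$.
- **(N2)** If $m\to\infty$, then with probability tending to one, $\|Z_k\|^2\ge ck^p/n$ for all $m\le k\le K$.

**Lemma 3.** *Let $n^\delta\le m\le K$ for some $\delta>0$. Put $\epsilon=(m^p/n)^{1/2}$ and $W=\mathrm{span}(\phi_0,\dots,\phi_m)$. Suppose that $f_t,f_c\in W$. Suppose also that, for some nonrandom $q$ with $\|q\|=1$, we have $B_k\in W$ and $\langle q,B_k\rangle\ge c\epsilon$ for all $k<m$. Then $\inf_{w\in Q_n}L(w)\ge c'\epsilon^2$ with probability tending to one.*

*Proof.* For $k\ge m$ we have $B_k=D_k=0$. By Lemma 2(ii), $\max_k\|D_k\|=o_p(\epsilon)$. All remainders below are uniform in $w$.

If $\sum_{k<m}w_k\ge1/4$, then (N1) gives $\langle q,\hat\Delta(w)-\Delta\rangle\ge c\epsilon/4-o_p(\epsilon)$, which suffices.

Otherwise, use the inner product of $L^2(\hat\mu_c)$, marked by a subscript $c$. Let $y=\hat P_m^c\varepsilon$, and let $z$ be the component of $y$ orthogonal to $W$. Given the design, $n\|y\|_c^2$ and $n\|z\|_c^2$ are chi-square with $d_m$ and $d_m-m-1$ degrees of freedom. Since $\liminf(d_m-m-1)/d_m\ge1/2$, we have $\|z\|_c\ge\frac23\|y\|_c\ge c\epsilon$ with probability tending to one. Moreover:

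- $\langle z,B_k\rangle_c=0$ for every $k$.
- $\langle z,\hat P_k^c\varepsilon\rangle_c=\|z\|_c^2$ for $k\ge m$.
- $\langle z,\hat P_k^c\varepsilon\rangle_c\ge-\|z\|_c\|y\|_c\ge-\frac32\|z\|_c^2$ for $k<m$.
- Given the design and the control errors, $\langle z,\hat P_k^t\varepsilon\rangle_c$ is centered Gaussian with variance at most $C\|z\|_c^2/n$. Its largest absolute value over $k$ is therefore $\|z\|_c\,o_p(\epsilon)$.

Since the models $k\ge m$ carry weight at least $3/4$,
$$-\langle z,\hat\Delta(w)-\Delta\rangle_c\ge\big(\tfrac34-\tfrac38\big)\|z\|_c^2-\|z\|_c\,o_p(\epsilon).$$
Hence $\|\hat\Delta(w)-\Delta\|_c\ge c\epsilon$. This function lies in $V_K$, so Lemma 2(i) completes the proof. $\square$

**Proof of (c).** For each of the three terms $s$ in the minimum defining $s_1$, take $m=\lceil n^{1/(2s+p)}\rceil$, so that $m^{-s}\asymp\epsilon$. Apply Lemma 3 to the corresponding law.

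1. For $s=\gamma$, take $\omega=1$, $f_c=0$ and $f_t=m^{-\gamma}\phi_m$. Then $B_k=-m^{-\gamma}\phi_m$ for $k<m$.
2. For $s=\alpha+\beta$, take $\omega=\omega_{m,\rho}$ with $\rho=\rho_0m^{-\alpha}$, and $f_t=f_c=m^{-\beta}\phi_m$. Then $B_k=\rho_0m^{-\alpha-\beta}$ for $k<m$.
3. For $s=\beta+1$, take $\omega=\omega_{1,\rho_0}$ and $f_t=f_c=f_{*,m}$. Let $q$ be the normalization of $\sum_{k<m}\mathrm{sign}(F_k)\phi_k$. By (5) and (6), $\langle q,B_k\rangle\ge c|F_k|m^{-1/2}\ge cm^{-\beta-1}$ for $k<m$.

In the first two cases $q$ is the normalized common bias.

**Proof of (b).** If $s_{1/2}$ equals $\gamma$ or $\alpha+\beta$, use law 1 or law 2. Otherwise use the fixed law $\omega=\omega_{1,\rho_0}$, $f_t=f_c=f_*$. Let $m=\lceil An^{1/(2\beta+1+p)}\rceil$ for a constant $A$.

For $k<m$, take the inner product with $\phi_k/\|\phi_k\|$. By (6), Lemma 2(ii) and (N1), uniformly in $k$,
$$\|\hat\Delta^k\|\ge cm^{-\beta-1/2}-o_p(m^{-\beta-1/2}).$$

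For $k\ge m$, (N2) gives $\|Z_k\|\ge c(k^p/n)^{1/2}$, and Lemma 2(ii) gives $\|D_k\|=o_p\{(k^p/n)^{1/2}\}$ uniformly in $k$. By (6),
$$\|B_k\|\le Ck^{-\beta-1/2}\le CA^{-(2\beta+1+p)/2}(k^p/n)^{1/2}.$$
Choose $A$ large enough that the noise dominates. The two ranges together give $\min_kL_k\ge cn^{-(2\beta+1)/(2\beta+1+p)}$.

**Proof of (a).** If $s_0=\gamma$, use law 1. Otherwise let $m=\lceil n^{1/(2\beta+p)}\rceil$. When $k_n\ge m$, take $\omega=1$ and $f_t=f_c=0$, and apply (N2).

When $k_n<m$, take $\omega=\omega_{1,\rho_0}$ and $f_t=f_c=m^{-\beta}\phi_{k_n+1}$. Then $B_{k_n}=\rho_0m^{-\beta}\phi_{k_n}$ by (5). The inner products of $D_{k_n}$ and $Z_{k_n}$ with $\phi_{k_n}$ are $o_p(m^{-\beta})$, by Lemma 2(ii) and (N1). $\square$

**Proof of Corollary 1.** Take $\alpha=2$ and $\gamma=\beta+1$. Apply Theorem 1(c) to the fixed law in the proof of (b), and divide the two rates. $\square$

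### S6. Proof of Theorem 3

Let $m=\lceil n^{1/(2s+p)}\rceil$. The leverage condition gives $(\kappa/n)^{1/2}=o(m^{-\theta})$. Suppose the conclusion fails. Then, along a subsequence, $\|\tilde\Delta-\Delta\|=o_p(m^{-s})$ uniformly over the stated laws. We work along this subsequence and use the designs of S5.

Let $P_j^a$ and $\hat P_j^a$ now denote projections on $U_j$. Put
$$A=\sum_jw_j^cP_j^c,\qquad A_\omega=\sum_jw_j^tP_j^t ,$$
extended linearly to complex functions. The operator $A$ is self-adjoint in $L^2(du)$ and does not depend on $\omega$. The operator $A_\omega$ is self-adjoint in $L^2(\omega\,du)$.

**Step 1: the two operators nearly agree.** By (4), the event $\mathcal E$ that all $2J$ Gram matrices satisfy $\hat G\succeq G/2$ has probability tending to one. The coefficient vector of $(\hat P_j^a-P_j^a)f$ is $\hat G^{-1}\int b_j(f-P_j^af)\,d\hat\mu_a$, and the integral has mean zero. Therefore
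$$E\{\|(\hat P_j^a-P_j^a)f\|\,1_{\mathcal E}\}\le C(\kappa/n)^{1/2}\|f\|.\tag{7}$$

Decompose $\tilde\Delta-\Delta=B+D+Z$ as in S1, with $B=A_\omega f_t-Af_c-\Delta$. By (7) and Markov's inequality, $\|D\|\le C(\kappa/n)^{1/2}(\|f_t\|+\|f_c\|)$ with probability at least $1/2$. Given the design, $Z$ is symmetric, so $\|B+D+Z\|\ge\|B+D\|$ with conditional probability at least $1/2$. Consequently, uniformly,
$$\|B\|\le o(m^{-s})+o(m^{-\theta})(\|f_t\|+\|f_c\|).$$

Take $f_t=f_c$ equal to $m^{-\beta}$ times the real or imaginary part of $\chi_\nu$. Separately, take $f_t=0$ and $f_c=1$. These choices give, uniformly over the designs of S5,
$$\max_{|\nu|\le m}\|(A_\omega-A)\chi_\nu\|=o(m^{-\theta}),\qquad\|A1-1\|=o(1).\tag{8}$$

**Step 2: $A$ must preserve all frequencies up to $m$.** The two self-adjointness properties yield
$$\langle\omega Ax-A(\omega x),\,y\rangle=\langle\omega x,(A_\omega-A)y\rangle-\langle(A_\omega-A)x,\,\omega y\rangle .$$
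Take $x=\chi_\nu$ and $y=\chi_{\nu+\lambda}$, where $\lambda\ne0$ and $|\nu|,|\nu+\lambda|\le m$. By (8), the right side is $o(m^{-\theta})$.

The left side is linear in $\omega$ and vanishes for constant $\omega$. Apply the identity to $\omega=1+\rho\cos(2\pi\lambda\cdot u)$ and to $\omega=1+\rho\sin(2\pi\lambda\cdot u)$, with $\rho=\rho_0|\lambda|^{-\alpha}$. Add the first equation to $\mathrm i$ times the second. With $a_\nu=\langle A\chi_\nu,\chi_\nu\rangle$, the left side becomes $\rho(a_\nu-a_{\nu+\lambda})$. Hence, uniformly,
$$|a_\nu-a_{\nu+\lambda}|=|\lambda|^\alpha\,o(m^{-\theta}).$$

By (8), $a_0\to1$. If $\alpha\le1$, reach any frequency of size at most $m$ from $0$ in one step. If $\alpha>1$, reach it in at most $m$ steps with $|\lambda|=1$. In both cases, $\max_{|\nu|\le m}|a_\nu-1|\to0$.

**Step 3: this forces a large variance.** Take $\omega=1$ and $f_t=f_c=0$, and put $\hat A=\sum_jw_j^c\hat P_j^c$. Write $\langle\hat A\varepsilon,\chi_\nu\rangle=\sum_{i:T_i=c}v_{\nu i}\varepsilon_i$, with coefficients depending only on the design. Then
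$$\hat a_\nu:=\langle\hat A\chi_\nu,\chi_\nu\rangle=\sum_{i:T_i=c}v_{\nu i}\chi_\nu(u_i),$$
so $\sum_i|v_{\nu i}|^2\ge|\hat a_\nu|^2/n$ by Cauchy–Schwarz.

By (7) and Step 2, $d_m^{-1}\sum_{|\nu|\le m}|\hat a_\nu|\to1$ in probability. Bessel's inequality and the independence of the two arms then give, with probability tending to one,
$$E(\|\tilde\Delta\|^2\mid\text{design})\ge\frac1n\sum_{|\nu|\le m}|\hat a_\nu|^2\ge\frac{d_m}{2n}\ge\frac{m^{-2s}}2 .$$

Given the design, $\tilde\Delta$ is centered Gaussian, so $E\|\tilde\Delta\|^4\le3(E\|\tilde\Delta\|^2)^2$. By the Paley–Zygmund inequality, $\|\tilde\Delta\|^2\ge m^{-2s}/4$ with probability at least $1/12-o(1)$. This contradicts $\|\tilde\Delta\|=o_p(m^{-s})$. $\square$
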